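# Diagonal Scaling of Random Reservoirs: The Buehner–Young Echo State Condition Revisited

Claude

*Autonomous unpublished manuscript*

## Abstract

An echo state network has the echo state property if the largest singular value of its reservoir matrix $W$ is below 1. Buehner and Young showed that this singular value can be replaced by $\mu(W)=\inf_D\|DWD^{-1}\|$, where $D$ is diagonal. Simulations have suggested that the replacement gains almost nothing on large random reservoirs. We determine how much it gains. For dense reservoirs of $N$ neurons, normalized so that the spectral radius tends to 1, we prove that
$$\mu(W)=2-\Big(\tfrac57\big(\tfrac{5\pi}{4}\big)^{2/5}+o(1)\Big)N^{-2/5}.$$
The constant is the same for Gaussian weights, Bernoulli weights, and every fixed connectivity. For sparse reservoirs with $d=o(\log N)$ connections per neuron, the largest singular value diverges. We prove that $\mu(W)$ nevertheless stays within $O(\sqrt{\log d/d})+o(1)$ of 2, even when $d$ is a large fixed number. In that regime, diagonal scaling gains an unbounded factor.

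**Index Terms:** Diagonal scaling; echo state networks; echo state property; local Marchenko–Pastur law; random matrix theory; sparse random matrices

## I. Introduction

An echo state network (ESN) is a recurrent neural network whose recurrent layer, the reservoir, is drawn at random and never trained [1], [2]. To be useful it must forget its initial state, a requirement known as the *echo state property* (ESP). Designers enforce the ESP by shrinking the reservoir matrix. Shrinking also shortens the memory of the network, so one wants a sufficient condition that demands as little of it as possible.

Jaeger's sufficient condition bounds the largest singular value $\sigma_{\max}(W)$ [1]. Buehner and Young [3] replaced this by the smaller quantity $\mu(W)$, obtained by optimizing over diagonal changes of coordinates. Their condition is equivalent to the diagonal Schur stability used in [5].

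Zhang, Miller, and Wang [4] proved that $\sigma_{\max}$ is asymptotically twice the spectral radius for three standard types of random reservoir. They also computed $\mu$ numerically, saw it approach $\sigma_{\max}$, and concluded that the diagonal condition offers little for large $N$. This raises a question that, to our knowledge, has not been studied: *how much does the best diagonal scaling gain on a random reservoir?* The difficulty is that the $N$ scaling parameters are chosen after the matrix has been seen.

The closest earlier work concerns two other problems. First, the norm of a sparse random matrix can be reduced by deleting or reweighting its heavy rows and columns [6], [7]. Those operations change the network, whereas a diagonal similarity only changes the norm in which it is measured.

Second, the semidefinite relaxation of Max-Cut optimizes an *additive* diagonal perturbation of a *symmetric* matrix. Its leading behavior on random inputs is known [8], [9]. The exponent $2/5$ first appeared in the physics of that problem [10], [11]. The recent preprint [12] determines its optimal rank and first correction for orthogonally invariant matrices, using an explicit allocation of weight to the top eigenvalues; see also [13]. Our dense result shares this exponent and this mechanism. It concerns a multiplicative problem that couples left and right singular vectors, and it assumes no invariance.

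We make two contributions. First, we show that diagonal scaling removes the large singular values caused by highly connected neurons. The factor of two found in [4] fails for Jaeger's condition on very sparse reservoirs, but it survives for the diagonal condition (Theorem 4). Second, we find the exact order and constant of the gain on the three reservoir types of [4], together with explicit scalings that approach it (Theorem 6).

Section II describes the model. Section III treats sparse reservoirs. Section IV collects the random matrix theory needed for dense reservoirs, which are treated in Section V. Section VI concludes.

## II. ESN Formulation

### A. Random Reservoirs

The state evolves by
$$\mathbf x(n+1)=\tanh\big(\rho W\mathbf x(n)+W_{\rm in}\mathbf u(n+1)\big),$$
where $\rho>0$ is the scaling factor and $W$ is an $N\times N$ random matrix of one of two kinds.

**Dense reservoir.** The entries of $\sqrt N\,W$ are independent copies of a fixed random variable $w$ with all moments finite, $Ew=Ew^3=0$, and $Ew^2=1$. This covers all three types in [4]: Gaussian, Bernoulli, and Bernoulli with fixed connectivity.

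**Sparse reservoir.** Here $W=A/\sqrt d$. The entries of $A$ are independent, equal to $+1$ and $-1$ with probability $d/2N$ each, and zero otherwise.

### B. The Diagonal Condition

Write $\|\cdot\|$ for the largest singular value, and let
$$\mu(W)=\inf\{\|DWD^{-1}\|: D\text{ positive diagonal}\}.$$

**Theorem 1 (Buehner and Young [3]).** If $\rho\,\mu(W)<1$, the network has the ESP for every $W_{\rm in}$ and every compact input set.

Call a positive diagonal matrix $P$ *admissible at level* $\lambda$ if $W^TPW\preceq\lambda P$. Taking $P=D^2$ shows that $\mu(W)^2$ is the infimum of the levels at which some $P$ is admissible.

### C. Notation

"With high probability" (w.h.p.) means with probability tending to 1 as $N\to\infty$. We write $X=\tilde O(b)$ if $\Pr(|X|>N^\varepsilon b)\le N^{-p}$ for all fixed $\varepsilon,p>0$ and large $N$, uniformly in any indices. Matrix errors are in operator norm unless stated otherwise. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\circ$ for the entrywise product. For a vector $x$, $\langle x\rangle$ is the average of its coordinates and $D_x=\operatorname{diag}(x)$. Products of vectors inside $\langle\cdot\rangle$ are coordinatewise.

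## III. Diagonal Scaling of Sparse Reservoirs

### A. Tools

Let $\hat A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$. This is the signed adjacency matrix of a bipartite graph $\mathcal G$ on the rows and columns of $A$. Let $\Delta$ be its diagonal matrix of degrees. Its nonbacktracking matrix is indexed by oriented edges, with entry $\hat A_{vw}$ in position $(uv,vw)$ when $w\ne u$, and zeros elsewhere.

**Theorem 2 (Benaych-Georges, Bordenave, and Knowles [14]).** Let $1\le d\le N^{1/6}$ and $\varepsilon>0$. The spectral radius of the nonbacktracking matrix exceeds $(1+\varepsilon)\sqrt d$ with probability at most $C(2N)^{3-c\sqrt d\log(1+\varepsilon)}$, where $c,C>0$ are absolute constants. Moreover, $t>1$ is an eigenvalue of this matrix exactly when $(t^2-1)I-t\hat A+\Delta$ is singular.

**Theorem 3 (Contraction Principle [15, Th. 4.4]).** Let $\epsilon_k$ be independent uniform signs, $X_k$ fixed matrices, and $|\theta_k|\le1$. Then, for all $u>0$,
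$$\Pr\Big(\big\|\textstyle\sum\theta_k\epsilon_kX_k\big\|>u\Big)\le2\Pr\Big(\big\|\sum\epsilon_kX_k\big\|>u\Big).$$

We also view $A$ as a directed graph, with an arc $i\to j$ whenever $A_{ij}\ne0$. The following lemma is classical [16].

**Lemma 1.** Give the arcs costs $c_{ij}$, and suppose that every directed cycle has mean cost at most $\eta$. Then some positive diagonal $D$ satisfies $D_i/D_j\le e^{\eta-c_{ij}}$ on every arc.

*Proof:* Let $\log D_j$ be the maximum of $\sum(c-\eta)$ over walks ending at $j$, including the empty walk. The hypothesis makes this finite. Appending the arc $i\to j$ to a walk gives the inequality. ∎

### B. The Factor of Two Is Restored

**Theorem 4 (Sparse Reservoirs).** There are absolute constants $C,d_0$ such that, if $d_0\le d=N^{o(1)}$, then w.h.p.
$$|\mu(W)-2|\le C\sqrt{\frac{\log d}{d}}+C\,\frac{\log d}{\log N}.\tag{1}$$

*Proof:* Put $\xi=4\sqrt{d\log d}$ and $\ell=\lfloor\log N/(10\log d)\rfloor$. Then $\ell\to\infty$, and $\xi\le d/4$ if $d_0$ is large. For the upper bound, we damp the heavy rows and columns and then show that a similarity can imitate the damping.

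*Step 1: Damping.* Let $t=\sqrt d+C_1$ with $C_1$ a large constant. By Theorem 2, w.h.p. $(s^2-1)I-s\hat A+\Delta$ is nonsingular for all $s\ge t$. It is positive definite for large $s$, and hence also for $s=t$. Thus $\hat A\preceq tI+\Delta/t$, a type of bound also used in [9].

Multiply on both sides by the diagonal matrix with entries $\min(1,\sqrt{d/\deg v})$. Call these entries $a_i$ for rows and $b_j$ for columns. The matrix $\tilde A=(a_iA_{ij}b_j)$ then satisfies
$$\|\tilde A\|\le t+d/t\le2\sqrt d+C_1.\tag{2}$$

*Step 2: Long cycles.* Let $r_i$ and $s_j$ be the row and column degrees. Give the arc $i\to j$ the cost
$$c_{ij}=-\log(a_ib_j)\le\frac{(r_i-d)_++(s_j-d)_+}{2d}.$$
A prescribed directed cycle on $k$ vertices is present with probability $(d/N)^k$. Condition on its presence, and let $U$ be a subset of its vertices. Then $\sum_{i\in U}r_i$ is stochastically dominated by $|U|+\mathrm{Bin}(|U|N,d/N)$. Bernstein's inequality gives
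$$\Pr\Big(\sum_{i\in U}(r_i-d)>k(\xi+1)\Big)\le e^{-k\xi^2/3d}\le d^{-5k},$$
and the same holds for columns. Since $\sum_{k>\ell}d^k2^{k+1}d^{-5k}\to0$, w.h.p. every cycle longer than $\ell$ has mean cost at most $\eta=(\xi+1)/d$.

*Step 3: Short cycles and the upper bound.* Suppose two distinct cycles of length at most $\ell$ share a vertex. Then the graph contains a cycle together with an additional path whose endpoints lie on it, each of length at most $\ell$. The expected number of such configurations is at most $\ell^4d^{2\ell}/N\to0$. So w.h.p. the short cycles are vertex disjoint.

Reset the costs of their arcs to zero and apply Lemma 1. The resulting $D$ depends only on the support of $A$. The part of $DAD^{-1}$ on short cycles has at most one entry in each row and column, so its norm is at most $e^\eta$. The remaining part has entries $e^\eta\theta_{ij}\tilde A_{ij}$, where $\theta_{ij}\in[0,1]$ depends only on the support. Apply Theorem 3 conditionally on the support and use (2). This gives, w.h.p.,
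$$\mu(A)\le e^\eta(2\sqrt d+C_1+1),$$
which proves the upper bound in (1).

*Step 4: A nearly regular core.* Let $n=\lceil N/d^3\rceil$. Mark a neuron if its row or column has degree outside $[d-\xi,d+\xi]$, or lies on a cycle of $\mathcal G$ of length at most $2\ell+2$. The numbers of rows and of columns with atypical degree are binomial, with means at most $2Nd^{-5}$. The expected number of vertices on such cycles is $O(d^{2\ell+2})=o(n)$. So w.h.p. at most $n$ neurons are marked.

Now repeatedly mark any neuron having more than $\xi$ arcs to or from marked neurons. If this happens $n$ times, some set of $2n$ neurons spans at least $n\xi$ arcs. That event has probability at most
$$\Big(\frac{eN}{2n}\Big)^{2n}\Big(\frac{4end}{N\xi}\Big)^{n\xi}\to0.$$
The unmarked neurons therefore define a nonempty principal submatrix $A'$. Its bipartite graph has girth greater than $2\ell+2$ and degrees between $k_-=d-2\xi$ and $k_+=d+\xi$.

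*Step 5: The lower bound.* In this graph we use the nonbacktracking walk vectors of Banks and Trevisan [17]. For $1\le\operatorname{dist}(v,w)\le\ell$, let $\pi_v(w)$ be the probability that a nonbacktracking random walk from $v$ is at $w$ after $\operatorname{dist}(v,w)$ steps. Let $\operatorname{sgn}(v,w)$ be the product of the signs along the connecting path. The vectors
$$z_v=\ell^{-1/2}\sum_w\operatorname{sgn}(v,w)\sqrt{\pi_v(w)}\,e_w$$
have unit length.

Consider an edge $vv'$ and $1\le s\le\ell-1$. The vertices at distance $s$ beyond $v'$ contribute
$$\sqrt{\frac{\deg v'-1}{\deg v\,\deg v'}}$$
to $\hat A_{vv'}z_v^Tz_{v'}$, and symmetrically for those beyond $v$. Let $Z$ be the matrix of inner products between the vectors of rows and those of columns. Then $A'\circ Z$ is entrywise nonnegative. Its row sums, and hence its spectral radius, are at least
$$2(1-1/\ell)\,k_-\sqrt{k_--1}\,/\,k_+.$$
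By Schur's inequality, entrywise multiplication by $Z$ does not increase the operator norm. For every $D$, with restriction $D'$ to the core,
$$\|DAD^{-1}\|\ge\|D'A'D'^{-1}\|\ge\|D'(A'\circ Z)D'^{-1}\|\ge|\lambda_{\max}(A'\circ Z)|.$$
Dividing by $\sqrt d$ completes the proof. ∎

**Remark.** If $d=o(\log N)$, each row has degree above any fixed multiple of $d$ with probability $N^{-o(1)}$. The rows are independent, so $\sigma_{\max}(W)\ge\max_i\sqrt{r_i/d}\to\infty$ in probability. Jaeger's condition then certifies only $\rho=o(1)$, while the diagonal condition certifies $\rho$ up to nearly $1/2$. If also $d\to\infty$, the spectral radius of $W$ tends to 1 [14], [18]. The gap ratio of [4] therefore diverges for $\sigma_{\max}$ and tends to 2 for $\mu$.

## IV. Random Matrix Theory for Dense Reservoirs

From now on $W$ is dense. Put $\delta=N^{-2/5}$ and $S=W^TW$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Define
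$$H=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad G(\zeta)=(\zeta-H)^{-1},\qquad m(\zeta)=\frac{\zeta-\sqrt{\zeta^2-4}}2,$$
where $m(\zeta)\to0$ at infinity. Let $\varrho(\lambda)=\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}$ be the Marchenko–Pastur density on $(0,4)$.

### A. The Local Law

**Theorem 5 (Bloemendal et al. [19]; Knowles and Yin [20]).** For a small fixed $\tau>0$, simultaneously for $\big||\operatorname{Re}\zeta|-2\big|\le\tau$ and $N^{-1+\tau}\le|\operatorname{Im}\zeta|\le\tau$,
$$\|G(\zeta)-m(\zeta)I\|_{\max}=\tilde O\left(\sqrt{\frac{|\operatorname{Im}m(\zeta)|}{N|\operatorname{Im}\zeta|}}+\frac1{N|\operatorname{Im}\zeta|}\right).$$
For $k\le N/2$, $\lambda_k$ is within $\tilde O(k^{-1/3}N^{-2/3})$ of the upper $k/N$ quantile of $\varrho$. The estimates depend on the law of $w$ only through bounds on its moments.

In particular, $\sigma_{\max}(W)=2+\tilde O(N^{-2/3})$. For fixed real $z$ with $2<|z|\le2+\tau$, comparison with $z+iN^{-1/2}$ gives $\|G(z)-m(z)I\|_{\max}=\tilde O(N^{-1/2})$.

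Let $h$ be column $i$ of $H$. Let $G^{(i)}$ be the resolvent of the minor obtained by removing row and column $i$, padded with zeros. The Schur complement identities are
$$G_{li}=G_{ii}(G^{(i)}h)_l\quad(l\ne i),\qquad G_{lj}=G^{(i)}_{lj}+G_{li}G_{ij}/G_{ii}.\tag{3}$$
Let $\Pi$ project onto the half of the coordinates that does not contain $i$. If $v$ and $X$ are independent of $h$, the standard large deviation bounds [19, Lemma 3.1] give
$$h^Tv=\tilde O(|v|/\sqrt N),\qquad h^TXh=N^{-1}\operatorname{tr}\Pi X+\tilde O(\|X\|_F/N).\tag{4}$$

### B. Functions Supported Near the Edge

Let $\omega$ be $\delta$ or $N^{-1/4}$. An *edge function at scale* $\omega$ is a smooth $\varphi$ supported in $\big||t|-2\big|\le C\omega$, with $|\varphi^{(n)}|\le C_n\omega^{-n}$ for all $n\ge0$.

**Lemma 2.** For such a $\varphi$ and any $\varepsilon>0$,
$$\varphi(H)=\int G(\zeta)\,d\nu(\zeta)+O(N^{-10}).$$
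Here $\nu$ is a deterministic complex measure of total variation $O(\omega)$, supported where $\big||\operatorname{Re}\zeta|-2\big|\le C\omega$ and $\omega N^{-\varepsilon}\le|\operatorname{Im}\zeta|\le\omega$. Its total mass near each of $\pm2$ is $O(N^{-10})$. The formula holds for every symmetric $H$, and the first five derivatives of the error in any entry of $H$ are also $O(N^{-10})$.

*Proof:* Use the Helffer–Sjöstrand formula with an almost analytic extension $\tilde\varphi$ of order $n$, cut off at height $\omega$. Then $|\bar\partial\tilde\varphi|\le C_n\omega^{-1}(|\operatorname{Im}\zeta|/\omega)^n$. For large $n$, the strip $|\operatorname{Im}\zeta|<\omega N^{-\varepsilon}$ is negligible because $\|G\|\le|\operatorname{Im}\zeta|^{-1}$. The integral of $\bar\partial\tilde\varphi$ near each edge vanishes by Stokes' theorem. ∎

The parameter $\varepsilon$ is arbitrary and will enter only through factors $N^{C\varepsilon}$, which we absorb into $\tilde O$. With this convention, on the support of $\nu$,
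$$\|G-mI\|_{\max}=\tilde O(\Psi_\omega),\qquad\Psi_\omega=N^{-1/2}\omega^{-1/4}.\tag{5}$$
Note that $\Psi_\delta=\delta$. Thus $\varphi(H)$ is a deterministic multiple of $I$, up to entrywise errors $\tilde O(\omega\Psi_\omega)$.

### C. An Explicit Scaling

Fix $F=\chi^2$, where $\chi$ is smooth and compactly supported with $\chi(0)\ne0$. Define
$$f(\lambda)=\delta F\Big(\frac{4-\lambda}\delta\Big),\qquad M=f(W^TW),\qquad M'=f(WW^T),$$
$$y_i=\frac N{16}(M_{ii}-M'_{ii}),\qquad Y=D_y,\qquad L=4Y-W^TYW.\tag{6}$$
Our candidate scaling is $P=I+Y$. Put
$$(\kappa_1,\kappa_2,\kappa_3)=\frac1{4\pi}\int_0^\infty\big(F,\ F^2,\ uF\big)\sqrt u\,du.$$
Since $N\delta^{5/2}=1$, Theorem 5 gives
$$\operatorname{tr}M=\kappa_1+o(1),\quad\operatorname{tr}M^2=(\kappa_2+o(1))\delta,\quad\operatorname{tr}M(4-S)=(\kappa_3+o(1))\delta.\tag{7}$$
The function $f(t^2)/\delta$ is an edge function at scale $\delta$, and $WMW^T$ lies between $(4\pm C\delta)M'$. Hence
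$$NM_{ii},\ \ NM'_{ii},\ \ \tfrac N4(WMW^T)_{ii}\ =\ \operatorname{tr}M+\tilde O(\sqrt\delta).\tag{8}$$
In particular, $y_i=\tilde O(\sqrt\delta)$. Also $\langle y\rangle=0$, because $\operatorname{tr}M=\operatorname{tr}M'$.

## V. Why the Gain on Dense Reservoirs Is of Order $N^{-2/5}$

We will see that the scaling (6) subtracts $M$ from $S$ to first order, and raises the spectral edge by $\frac3{16}\operatorname{tr}M^2$ to second order. Flattening a window of width $t$ thus gains $t$ and costs a multiple of $Nt^{7/2}$. These balance at $t\asymp\delta$. Lemmas 3 and 4 prove that this gain is achieved. Lemmas 5 and 6 prepare the proof that no scaling does better.

### A. The Explicit Scaling Is Admissible

In this subsection, fix $a>0$ and $g$ such that
$$F(u)\ge(a-u)_+\ \text{ for }u\ge-1,\qquad g<a-\tfrac3{16}\kappa_2.\tag{9}$$
Put $Q=(4-g\delta)I-S+L$ and $B=(4+\delta)I-S$.

**Lemma 3.** If $w$ is Gaussian, there are constants $0<c_1<c_2$ such that w.h.p. $c_1B\preceq Q\preceq c_2B$ and $\langle y^2\rangle=(\kappa_2/64+o(1))\delta$.

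*Proof:* Write $W=U\Sigma V^T$, where $U,V,\Sigma$ are independent and $U,V$ are Haar orthogonal. Condition on a $\Sigma$ obeying Theorem 5. Let $\Lambda=(4-g\delta)I-S+M$, so that $Q=\Lambda+(L-M)$. We have $\Lambda\succeq(a-g)\delta I$, $B\succeq\delta I/2$, and $\|\Lambda-B\|=O(\delta)$. So $\Lambda$ and $B$ are comparable, and by (9) it suffices to prove
$$\|\Lambda^{-1/2}(L-M)\Lambda^{-1/2}\|^2\le\frac{3\kappa_2}{16(a-g)}+o(1).\tag{10}$$
Work in the basis $V$. Split the indices into the first $K=\lfloor N^{9/20}\rfloor$ and the rest, using subscripts 1 and 2. The matrix $M$ is supported in its first block $M_1$, and $y$ depends only on $U_1,V_1$.

*First diagonal block.* Write $V_1=\Gamma(\Gamma^T\Gamma)^{-1/2}$, where $\Gamma$ is $N\times K$ with independent $N(0,1/N)$ entries and rows $\Gamma_i$. Define $\Gamma'$ likewise for $U_1$. Set
$$\tilde y_i=\tfrac N{16}\big(\Gamma_iM_1\Gamma_i^T-\Gamma'_iM_1\Gamma_i'^T\big).$$
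Expand $y_i-\tilde y_i$ in $\Gamma^T\Gamma-I=\tilde O(\sqrt{K/N})$ and its primed analogue. The linear terms have the form $N\Gamma_i(\Gamma^T\Gamma-I)M_1\Gamma_i^T$. Given $\Gamma_i$, the other rows contribute independent centered terms of size $\tilde O(K\delta/N)$. Row $i$ and the quadratic remainder contribute $\tilde O(K^2\delta/N)$. Therefore
$$y_i-\tilde y_i=\tilde O(K\delta/\sqrt N+K^2\delta/N)=o(\delta).$$
Gaussian moments give $E\tilde y_i^2=\operatorname{tr}M^2/64$ and
$$E\,\Gamma^TD_{\tilde y}\Gamma=M_1/8,\qquad E\,\Gamma^TD_{\tilde y}^2\Gamma=(\operatorname{tr}M^2/64)I+O(\delta^2).$$
Both matrices are sums over independent rows. After truncation, the matrix Bernstein inequality [21] bounds their fluctuations by $\tilde O(\sqrt{\delta K/N})=o(\delta)$. The law of large numbers gives the claim about $\langle y^2\rangle$. Up to errors $o(\delta)$, we have obtained
$$V_1^TYV_1=-U_1^TYU_1=M_1/8,\qquad V_1^TY^2V_1=U_1^TY^2U_1=\tfrac{\kappa_2\delta}{64}I.\tag{11}$$
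Since $\Sigma_1=2I+o(1)$, it follows that $L_{11}-M_1=o(\delta)$.

*Second diagonal block.* Given $U_1,V_1$, write $V_2=V_\perp O$ and $U_2=U_\perp O'$, with $O,O'$ independent Haar matrices of size $n=N-K$. For a fixed symmetric $X$ and a fixed subspace of dimension $p$, the compression of $O^TXO-(\operatorname{tr}X/n)I$ to that subspace has norm
$$\tilde O\big((\|X\|_F\sqrt p+\|X\|p)/N\big).\tag{12}$$
This follows from the Hanson–Wright inequality and a $1/4$-net [21].

Apply (12) to $V_\perp^TYV_\perp$ and $U_\perp^TYU_\perp$, whose traces are $O(K\delta)$. Divide the indices $k>K$ into dyadic ranges. The block of $L$ between ranges $k\asymp p$ and $k\asymp p'\ge p$ has norm $\tilde O(\sqrt{\delta p'/N})$. Since $\Lambda_{kk}\asymp(k/N)^{2/3}$, summing over the $O(\log^2N)$ blocks gives
$$\|\Lambda_2^{-1/2}L_{22}\Lambda_2^{-1/2}\|=\tilde O\big(\sqrt\delta\,(N/K)^{1/3}\big)=o(1).$$

*Off-diagonal block.* With $Z=V_\perp^TYV_1$ and $Z'=U_\perp^TYU_1$,
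$$L_{21}=4O^TZ-\Sigma_2O'^TZ'\Sigma_1.$$
By (11), $\|Z\|^2$ and $\|Z'\|^2$ are at most $(\kappa_2/64+o(1))\delta$. Theorem 5 gives
$$\frac{\operatorname{tr}\Lambda_2^{-1}}n\to\int\frac{\varrho(\lambda)\,d\lambda}{4-\lambda}=\frac12,\qquad\frac{\operatorname{tr}\Sigma_2^2\Lambda_2^{-1}}n\to1.$$
Expand $L_{21}^T\Lambda_2^{-1}L_{21}$. For the two square terms, apply (12) on the ranges of $Z$ and $Z'$, where its error is $\tilde O((K/N)^{1/3})$.

For the cross terms, (12) gives $\|Z^TO\Lambda_2^{-1}\Sigma_2\|=\|Z\|\,\tilde O((N/K)^{1/6})$. This matrix has rank at most $K$ and is independent of $O'$. Applying (12) to the projection onto its row space shows that multiplication by $O'^TZ'$ contributes a factor $\|Z'\|\,\tilde O(\sqrt{K/N})$. The cross terms are thus $o(\delta)$, and
$$\|L_{21}^T\Lambda_2^{-1}L_{21}\|\le\big(16\cdot\tfrac12+4\big)\frac{\kappa_2\delta}{64}+o(\delta)=\frac{3\kappa_2\delta}{16}+o(\delta).$$
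The three block estimates prove (10). ∎

**Lemma 4.** For every dense reservoir, w.h.p. $I+Y$ is admissible at level $4-g\delta$. Moreover, $\langle y^2\rangle/\delta\to\kappa_2/64$ in probability.

*Proof:* Fix $\varepsilon_0>0$, let $q=\lceil\log^2N\rceil$, and define
$$\hat Q=\frac{2Q-(c_1+c_2)B}{c_2-c_1},\qquad T=B^{-1/2}\hat QB^{-1/2},$$
$$\Xi=\frac1N\operatorname{tr}T^{2q}+\varepsilon_0^{-2}\Big(\frac{\langle y^2\rangle}\delta-\frac{\kappa_2}{64}\Big)^2.$$
Set $\Xi=\infty$ if $B$ is not positive definite. Let $\theta$ be smooth and nondecreasing, equal to 0 up to 2 and to 1 from 3 onward.

It suffices to prove $E\theta(\Xi)\to0$. Indeed, $\Xi<3$ implies $\|T\|\le(3N)^{1/2q}=1+o(1)$. Then w.h.p. $Q\succeq c_1B/2\succeq c_1\delta I/4$, so
$$(4-g\delta)(I+Y)-W^T(I+Y)W=Q-g\delta Y\succeq0.$$
For Gaussian weights, $E\theta(\Xi)\to0$ by Lemma 3. We transfer this conclusion by the Bernoulli interpolation of [20]. At time $t\in[0,1]$, each entry independently has the given law with probability $t$ and the Gaussian law otherwise. Theorem 5 holds uniformly in $t$.

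Fix $(i,j)$, write $\partial=\partial/\partial W_{ij}$, and let
$$\mathcal V=\{B^{-1/2}e_i,\ B^{-1/2}e_j,\ B^{-1/2}W^Te_i,\ B^{-1/2}W^Te_j\}.$$
These vectors have bounded length. Indeed, their squared lengths are controlled by diagonal entries of $G(z_0)$, where $z_0=\sqrt{4+\delta}$, and $G_{ll}(z_0)\le C\operatorname{Re}G_{ll}(z_0+i\delta)$.

Changing $W_{ij}$ by $\tilde O(N^{-1/2})$ therefore changes $B$ by a factor $1+o(1)$ in the semidefinite order. It also preserves (5), by a resolvent expansion. The pointwise estimates below thus hold throughout such a change.

*Derivatives of $y$.* Let $1\le n\le5$. If $l\notin\{i,j\}$, every resolvent product in $\partial^ny_l$ has two off-diagonal factors. Lemma 2 gives
$$\partial^ny_l=\tilde O(N\delta^4)=\tilde O(N^{-3/5}).$$
If $l\in\{i,j\}$, every product is constant near each edge up to $\tilde O(\sqrt\delta)$, because $m=\pm1+O(\sqrt\delta)$ there. Constants have negligible integral against $\nu$. Hence $\partial^ny_l=\tilde O(N\delta^{5/2})=\tilde O(1)$.

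It follows that $\partial^n\langle y^2\rangle/\delta=\tilde O(N^{-2/5})$. It also follows that $B^{-1/2}(\partial^nS)B^{-1/2}$ and $B^{-1/2}(\partial^n\hat Q)B^{-1/2}$ have the form
$$X=\sum_{u,v\in\mathcal V}\tilde O(1)\,uv^T+\tilde O(N^{-1/5}).\tag{13}$$

*Derivatives of the trace.* Suppose $\Xi\le3$. Since $\operatorname{tr}T^{2q}=\operatorname{tr}(B^{-1}\hat Q)^{2q}$, the derivative $N^{-1}\partial^n\operatorname{tr}T^{2q}$ is a sum of $O(q^n)$ terms
$$N^{-1}\operatorname{tr}(T^{k_1}X_1\cdots T^{k_r}X_r).$$
Here $1\le r\le n$, each $X_s$ has the form (13), and $k=\sum k_s$ lies in $[2q-n,2q]$.

Let $\|\cdot\|_p$ be the Schatten norm for the normalized trace, and put $p_s=k/k_s$. Then $\|T^{k_s}\|_{p_s}\le3$, so Hölder's inequality bounds each term by $\tilde O(1)$.

For $n\le4$ we need a better bound on average. Rotate the trace so that $k_1$ is largest, which gives $p_1\le4$. By (13), the term is at most
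$$\tilde O(N^{-1/5})+\tilde O(1)\sum_{u\in\mathcal V}N^{-1/p_1}|T^{k_1}u|.$$
The average over $(i,j)$ of $N^{-2/p_1}|T^{k_1}u|^2$ is at most
$$C\delta^{-1}N^{-2/p_1}\|T^{k_1}\|_2^2\le C\delta^{-1}\max(N^{-2/p_1},N^{-1})\le CN^{-1/10}.$$
Derivatives of $\theta$ vanish when $\Xi>3$. We conclude that $\partial^5\theta(\Xi)=\tilde O(1)$, and that the average of $|\partial^4\theta(\Xi)|$ over $(i,j)$ is $\tilde O(N^{-1/20})$.

*Comparison.* The time derivative of $E\theta(\Xi)$ is a sum over $(i,j)$. Each summand is the difference between resampling $W_{ij}$ from the given law and from the Gaussian law. Expand both about the current entry. The first three moments agree, so the terms of order at most three cancel. The fourth-order terms carry a factor $O(N^{-2})$ and sum to $\tilde O(N^{-1/20})$. The remainders sum to $\tilde O(N^{-1/2})$. Exceptional events are negligible because $0\le\theta\le1$. Integrating over $t$ proves the lemma. ∎

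### B. Two Estimates for the Converse

We first show that every competitive scaling is close to a multiple of the identity.

**Lemma 5.** For each $\varepsilon>0$, w.h.p. every $P=I+D_x$ that is admissible at level 4 and has $\langle x\rangle=0$ satisfies $\langle x^2\rangle\le N^{-1/4+\varepsilon}$.

*Proof:* Admissibility is equivalent to $WP^{-1}W^T\preceq4P^{-1}$. By concentration of independent sums, w.h.p. $\sum_lW_{il}^2W_{lj}^2\ge1/(2N)$ for all $i,j$. Using the diagonal of the matrix inequality twice, and then Jensen's inequality, gives
$$16/P_i\ge\frac1{2N}\sum_j1/P_j\ge\frac12.$$
So $Q_P=4P-W^TPW$ satisfies $0\preceq Q_P\preceq128I$.

Take $\omega=N^{-1/4}$, so that $\Psi=\Psi_\omega=N^{-7/16}$. Let $\psi(\lambda)=F((4-\lambda)/\omega)$ and $\Omega=\psi(S)/\operatorname{tr}\psi(S)$. We have $\operatorname{tr}\psi(S)\asymp N^{5/8}$. By (5),
$$N\Omega_{ii}=1+\tilde O(\omega),\qquad N(W\Omega W^T)_{ii}=4+\tilde O(\omega).$$
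Hence $\operatorname{tr}\Omega Q_P=\tilde O(\omega)$, and the Cauchy–Schwarz inequality gives
$$|\operatorname{tr}\Omega Q_PD_x|^2\le\operatorname{tr}(\Omega Q_P)\operatorname{tr}(\Omega D_xQ_PD_x)=\tilde O(\omega)\langle x^2\rangle.\tag{14}$$
On the other hand, $Q_P=(4-S)+4D_x-W^TD_xW$. With $\Theta=W\circ(W\psi(S))$, this gives
$$\operatorname{tr}\Omega Q_PD_x=O(\omega)\langle x^2\rangle^{1/2}+(4+o(1))\langle x^2\rangle-\frac{x^T\Theta x}{\operatorname{tr}\psi(S)}.\tag{15}$$
It remains to show that the last term is $o(\langle x^2\rangle)$, uniformly in $x$.

Put $\varphi(t)=t\psi(t^2)$. The entries of $\Theta$ are $\tilde O(\alpha)$, where $\alpha=N^{-1/2}\omega\Psi=N^{-19/16}$. For distinct $i,j\le N$, set $b_l=H_{jl}\varphi(H)_{jl}$. Up to a negligible error,
$$(\Theta\Theta^T)_{ij}=\int\sum_lH_{il}G_{il}\,b_l\,d\nu.$$
Let $\hat b$ be computed from the minor without $i$. By (3), $b_l-\hat b_l=\tilde O(\alpha\Psi)$. Replacing $b$ by $\hat b$ therefore changes the integrand by $\tilde O(\alpha\sqrt N\Psi^2)$. By (3) and (4), the new integrand is
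$$G_{ii}\,h^TD_{\hat b}G^{(i)}h=m^2N^{-1}\sum_lb_l+\tilde O(\alpha\Psi).$$
The main term does not depend on $i$, and the total error after integration is $\tilde O(N^{-29/16})$. On the diagonal, both $\Theta\Theta^T$ and the integrated main term are $\tilde O(N^{-11/8})$. Thus, for some vector $r$,
$$\Theta\Theta^T=\mathbf 1r^T+\tilde O(N^{-13/16}).$$
Since $x\perp\mathbf 1$, we get $|\Theta^Tx|=\tilde O(N^{-13/32})|x|$. The last term of (15) is therefore $\tilde O(N^{-1/32})\langle x^2\rangle$. Comparing (14) and (15) gives $\langle x^2\rangle=\tilde O(\omega)$. ∎

The next lemma handles the dependence of $y$ on $W$.

**Lemma 6.** Fix $z\in(2,2+\tau)$. Let $b$ be $(y,0)$ or $(0,y)$, and let $\varphi$ be an edge function at scale $\delta$. Then
$$\|G(z)D_b\varphi(H)-m(z)D_b\varphi(H)\|_{\max}=\tilde O(\delta N^{-1/2}).$$

*Proof:* We have $G_{ii}(z)=m(z)+\tilde O(N^{-1/2})$. By Lemma 2, it suffices to show that
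$$\sum_{l\ne i}G_{il}(z)\,b_l\,G_{lj}(\zeta)=\tilde O(N^{-1/2})\tag{16}$$
on the support of $\nu$.

Let $\bar\imath=i\pm N$ be the index paired with $i$. Define $\hat b$ by the formula for $b$ applied to the minor without $i$, with coordinates $i$ and $\bar\imath$ set to zero. On all other coordinates, (3) gives $b_l-\hat b_l=\tilde O(N\delta^4)=\tilde O(N^{-3/5})$.

The term $l=\bar\imath$ in (16) is $\tilde O(\sqrt{\delta/N})$. Also $\sum_{l\ne i}|G_{il}(z)G_{lj}(\zeta)|=\tilde O(N^{1/10})$. We may therefore replace $b$ by $\hat b$. By (3), the sum becomes
$$G_{ii}(z)\big(h^TXe_j+G_{ij}(\zeta)\,h^TXh\big),\qquad X=G^{(i)}(z)D_{\hat b}G^{(i)}(\zeta).$$
The matrix $X$ is independent of $h$, and its columns have length $\tilde O(\sqrt\delta\,N^{1/10})$. Both fluctuation terms in (4) are thus $\tilde O(N^{-3/5})$. The mean of the quadratic form is
$$N^{-1}\sum_l\hat b_l\big(G^{(i)}(\zeta)\,\Pi\,G^{(i)}(z)\big)_{ll}.$$
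Write $\Pi=(I\pm J)/2$ with $J=\operatorname{diag}(I,-I)$, and use $JG^{(i)}(z)=-G^{(i)}(-z)J$. Since $|\zeta\pm z|$ is bounded below, the resolvent identity and (5) show that the displayed diagonal entries equal a bounded constant plus $\tilde O(\delta)$ on the support of $\hat b$. Finally, $N^{-1}\sum\hat b_l=\tilde O(N^{-3/5})$, because $\langle y\rangle=0$. The mean is therefore $\tilde O(N^{-3/5})$, which proves (16). ∎

### C. The Exact Gain

**Theorem 6 (Dense Reservoirs).** For every dense reservoir, in probability,
$$N^{2/5}\big(2-\mu(W)\big)\longrightarrow c_*=\frac57\Big(\frac{5\pi}4\Big)^{2/5}\approx1.23.$$
The same limit holds for $N^{2/5}(\sigma_{\max}(W)-\mu(W))$.

*Proof:* Let $a=(40\pi)^{2/5}$. For the profile $(a-u)_+$, direct integration gives
$$\kappa_1=\tfrac83,\qquad\kappa_2=\tfrac{32}{21}a,\qquad\kappa_3=\tfrac87a.$$
Consequently,
$$a-\frac3{16}\kappa_2=\frac57a=\frac{\kappa_3}{\kappa_1}+\frac{4\kappa_2}{3\kappa_1^2}.\tag{17}$$
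We can choose $F=\chi^2$ that dominates this profile on $[-1,\infty)$ and has $\kappa_1,\kappa_2,\kappa_3$ arbitrarily close to these values. Lemma 4 then shows that, for every $g<5a/7$, w.h.p. $\mu(W)^2\le4-g\delta$.

For the converse, we build one test matrix that works against every $P$. Fix such an $F$ and $z\in(2,2+\tau)$. Put
$$R=(z^2-S)^{-1},\quad\beta_1=4m(z)/z,\quad\beta_2=zm(z)-1,\quad\beta=\beta_1+\beta_2.$$
Note that $\beta\to3$ as $z\downarrow2$. With $R'=(z^2-WW^T)^{-1}$,
$$G(z)=\begin{pmatrix}zR'&WR\\RW^T&zR\end{pmatrix},\qquad WRW^T=z^2R'-I.$$
Suppose $\psi(t^2)$ is an edge function at scale $\delta$. Apply Lemma 6 to $\psi(t^2)$, $t\psi(t^2)$, and $t^2\psi(t^2)$, and read off the blocks. Up to entrywise errors $\tilde O(\delta N^{-1/2})$,
$$\begin{aligned}RL\psi(S)&=\beta_1Y\psi(S),\\WRL\psi(S)&=-\beta_2YW\psi(S),\\WRL\psi(S)W^T&=-\beta_2YW\psi(S)W^T.\end{aligned}\tag{18}$$
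Taking $\psi=f/\delta$ and using (8), we obtain
$$\begin{aligned}N(RLM)_{ii}&=\beta_1y_i\operatorname{tr}M+\tilde O(N^{-3/10}),\\N(WRLMW^T)_{ii}&=-4\beta_2y_i\operatorname{tr}M+\tilde O(N^{-3/10}).\end{aligned}\tag{19}$$

Let $X_0=\sqrt\delta\,\chi((4-S)/\delta)$, so that $X_0^2=M$. Define
$$Z=RLX_0,\qquad t=\frac8{\beta\operatorname{tr}M},\qquad X=X_0-tZ.$$
Let the subscript $i$ denote a row. By (18), both $N|Z_i|^2$ and $N|(WZ)_i|^2$ are $\tilde O(N^{-1/5})$. Their averages are $\tilde O(\delta)$, since $\|Z\|_F\le\|R\|\|L\|\|X_0\|_F$. Their root mean squares are therefore $\tilde O(N^{-3/10})$. Also $N|X_i|^2=\kappa_1+o(1)$, uniformly in $i$.

Consider the residuals $s_i=N(|(WX)_i|^2-4|X_i|^2)$. The terms without $t$ contribute $-64y_i+O(\delta)$. By (19), the terms linear in $t$ contribute
$$8t\beta y_i\operatorname{tr}M+\tilde O(N^{-3/10})=64y_i+\tilde O(N^{-3/10}).$$
The leading terms cancel, and so
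$$\langle s^2\rangle^{1/2}=\tilde O(N^{-3/10}).\tag{20}$$

The mean residual is $\langle s\rangle=\operatorname{tr}X^T(S-4)X$. Its cross term is $\tilde O(\delta^{3/2})$, because $\|(S-4)X_0\|_F=O(\delta)$. For its quadratic term, (19) gives
$$\operatorname{tr}Z^T(4-S)Z\le\operatorname{tr}Z^T(z^2-S)Z=\operatorname{tr}LRLM=4\beta\langle y^2\rangle\operatorname{tr}M+o(\delta).$$
By (7) and Lemma 4, w.h.p.
$$\langle s\rangle\ge-\Big(\kappa_3+\frac{4\kappa_2}{\beta\kappa_1}+o(1)\Big)\delta.\tag{21}$$

Now fix $g>0$ and suppose that $P$ is admissible at level $4-g\delta$. Normalize it as $P=I+D_x$ with $\langle x\rangle=0$. Then
$$0\ge\operatorname{tr}X^T\big(W^TPW-(4-g\delta)P\big)X=\langle s\rangle+\langle xs\rangle+g\delta(\kappa_1+o(1)).$$
By Lemma 5 and (20), $|\langle xs\rangle|\le N^{-1/8-3/10+\varepsilon}=o(\delta)$, uniformly in $P$. Together with (21), this forces
$$g\le\frac{\kappa_3}{\kappa_1}+\frac{4\kappa_2}{\beta\kappa_1^2}+o(1).$$
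By (17), the right side can be made arbitrarily close to $5a/7$ through the choice of $F$ and $z$. So, for every $g>5a/7$, w.h.p. no $P$ is admissible at level $4-g\delta$.

We have shown that $(4-\mu^2)/\delta\to5a/7$. Hence $(2-\mu)/\delta\to5a/28=c_*$. The last assertion follows from $\sigma_{\max}=2+\tilde O(N^{-2/3})$. ∎

**Remark.** Jaeger's condition certifies scaling factors up to $\frac12+\tilde O(N^{-2/3})$. The diagonal condition certifies them up to $\frac12+(c_*/4+o(1))N^{-2/5}$. This proves both the convergence of $\mu$ to $\sigma_{\max}$ and the agreement among reservoir types observed in [4, Fig. 3]. Formula (6) recovers any prescribed fraction below 1 of the gain from a single singular value decomposition.

## VI. Conclusion

The value of diagonal scaling depends on the connectivity of the reservoir. On dense reservoirs it lowers the largest singular value by $(c_*+o(1))N^{-2/5}$, with one explicit constant for all the weight laws considered. On sparse reservoirs with $d_0\le d=o(\log N)$, it replaces a divergent bound by one close to 2.

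These results measure the reach of the Buehner–Young condition. They do not locate the threshold of the ESP itself. We have also not determined the exact limit of $\mu$ at fixed mean degree, or treated degrees between $N^{o(1)}$ and a fixed fraction of $N$.
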